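\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assumption}[definition]{Assumption}
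\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\title{On the realization of discrete-time scattering port-Hamiltonian (descriptor) systems by sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete-time scattering port-Hamiltonian (pH) systems are defined without reference to continuous time. We determine which linear, completely causal systems of this kind have the input-output behavior of a finite-dimensional continuous-time pH system whose incoming wave is held constant, and whose outgoing wave is averaged, over each step. After a static lossless part is removed, this happens if and only if the transfer function has no pole at $z=0$ and its dissipation on the unit circle is at least a positive multiple of $|z-1|^2$. We then study the $H_\infty$ distance to the samples of systems with $n$ states. It is always $O(1/n)$. It has exactly this order if no constant unitary matrix reproduces all lossless responses at $z\neq1$. If there are such responses, one unitary matrix reproduces them, and the system is strictly contractive at $z=1$, then up to logarithmic factors the distance is $n^{-3}$ for $q=1$ and $n^{-q/(q-1)}$ for $q\geq2$, where $2q$ is the highest order to which the dissipation vanishes. All these rates occur for Tustin discretizations.
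\end{abstract}

\section{Introduction}
A linear continuous-time system
\begin{align}\label{cont}
\dot x=A_cx+B_cu,\quad y=C_cx+D_cu,\quad t\geq0,
\end{align}
with $x(t)\in\dC^n$ and $u(t),y(t)\in\dC^m$ is a scattering port-Hamiltonian (pH) system of order $n$ if $\frac{d}{dt}x^HXx\leq\|u\|^2-\|y\|^2$ holds along all solutions for some $X=X^H>0$. For discrete-time descriptor systems
\begin{align}\label{discr}
Ex_{k+1}=Ax_k+Bu_k,\quad y_k=Cx_k+Du_k,\quad k\geq0,
\end{align}
a corresponding notion was proposed by Cherifi, Gernandt, Hinsen and Mehrmann \cite{CGHM}, see also the normalized realizations in \cite{MVD}. It requires that the system matrix, after elimination of the algebraic variables, is a contraction in an energy norm. Most other definitions start from a continuous-time system and discretize it, see e.g.\ \cite{EH,KL,MM}, or sample it \cite{SSSF}.

The natural link between \eqref{cont} and \eqref{discr} is to hold the input and to average the output,
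\begin{align}\label{hold}
u(t)=u_k\quad\text{for } kh\leq t<(k+1)h,\qquad y_k=\frac1h\int_{kh}^{(k+1)h}y(t)\,dt.
\end{align}
Holding preserves the energy of a signal and averaging is its adjoint. Hence every sampled pH system is a discrete-time pH system, and no discretization error is involved. A definition that does not mention continuous time raises the converse questions. Which discrete-time pH systems arise from \eqref{hold}? How many states does a continuous-time pH system need to reproduce a given one to a given accuracy?

The literature on sampled passive systems is mainly concerned with the forward direction. In \cite{CF,SSSF} integrated outputs are used to preserve impedance passivity, and in \cite{dlS,XOG} the loss of passivity under point sampling is estimated. In \cite{CMGH} a particular integrator is interpreted as the sample of a modified pH system. The converse direction is classical in time series analysis, where one tries to embed an ARMA process in a continuous-time ARMA process \cite{HeW}. In \cite{BB} it is shown that a zero of the spectral density prevents such an embedding, and our necessary condition is an analog of this. Rates of rational approximation for delay systems are derived in \cite{GLP}, without sampling and without a passivity constraint. We are not aware of earlier answers to the two questions for scattering passive systems.

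We answer the first question completely, for any number of ports (Theorem~\ref{thm:exact}). The main result is Theorem~\ref{thm:rate} on the second question. For every discrete-time pH system that is strictly contractive at $z=1$, the least error attainable with $n$ states either decays faster than every power of $n$, or it is $n^{-\rho}$ up to logarithmic factors, with
\[
\rho\in\{3,\ 2,\ \tfrac32,\ \tfrac43,\ \tfrac54,\ \ldots\}\cup\{1\}.
\]
The exponent is read off from the frequencies at which the system is lossless. The lower bounds hold for all pH systems \eqref{cont} of order $n$, however they are constructed. The lower bounds and the case $\rho=1$ need neither the condition at $z=1$ nor logarithmic factors. In particular, no lossless discrete-time system with memory is a sampled system, and the number of states needed to reproduce it within $\eps$ is of exact order $1/\eps$.

Section~\ref{sec:prelim} introduces the sampling operator. In Section~\ref{sec:exact} we characterize the sampled systems, and in Section~\ref{sec:rate} we determine the rates. Section~\ref{sec:tustin} applies the results to the Tustin models of \cite{CGHM}. The longer constructions are carried out in the appendices.

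\section{Notation and preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the supremum norm on the unit circle or the imaginary axis, and $\re M=\frac12(M+M^H)$. The degree of a rational matrix function is its McMillan degree. Outside of state-space formulas, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on the given discrete-time system.

\subsection{Port-Hamiltonian systems and their samples}
Let \eqref{discr} be regular and completely causal, i.e.\ of index at most one. It then reduces to a standard state-space system with the same transfer function $\Tc(z)=C(zE-A)^{-1}B+D$. By \cite[Definition 4.1]{CGHM}, it is \emph{scattering pH}, or (d-spH), if the system matrix of the reduced system is a contraction for the norm $(x^HXx+\|u\|^2)^{1/2}$ with some $X=X^H>0$. The transfer functions of these systems are exactly the rational functions with $\|\Tc(z)\|\leq1$ for $|z|>1$. Each of them has a minimal standard realization whose system matrix is a contraction \cite[Section 4]{CGHM}.

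Similarly, by the bounded real lemma \cite{AV}, the transfer functions of the pH systems \eqref{cont} of order at most $n$ form the set
\[
\Bc_n:=\{G \text{ rational of size } m\times m ~:~ \deg G\leq n,\ \|G(s)\|\leq1\text{ for }\re s>0\}.
\]
This set is invariant under a change of the time scale, so we take $h=1$. We use the delay variable $\zeta=1/z$ and put
\[
S(\zeta):=\Tc(1/\zeta),\qquad S_\theta:=S(e^{-i\theta})=\Tc(e^{i\theta}),\qquad \Delta(\theta):=I-S_\theta^HS_\theta\geq0 .
\]
We call $\Delta$ the \emph{dissipation}. If $G(s)=D_c+\int_0^\infty g(t)e^{-st}dt$ with integrable $g$, then the system obtained from \eqref{hold} has, in the variable $\zeta$, the transfer function
\begin{align}\label{time}
(\Mc G)(\zeta)=D_c+\sum_{j\geq0}\zeta^j\int_0^\infty g(t)\max\{0,1-|t-j|\}\,dt .
\end{align}
For rational $G$ we have $\deg\Mc G\leq\deg G$, since sampling keeps the state space.

\begin{definition}\label{def:dist}
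The system \eqref{discr} is an \emph{exact sample} if $S=\Mc G$ for some $n$ and some $G\in\Bc_n$. Its distance to the samples of order $n\geq1$ is
\[
d_n:=\inf_{G\in\Bc_n}\|\Mc G-S\|_\infty .
\]
\end{definition}

If $\Tc$ has real coefficients, then $G$ can be replaced by $\frac12(G(s)+\overline{G(\bar s)})$. This does not increase the error and at most doubles the degree. Hence the two theorems below also hold for real systems.

Suppose that $\|S(0)v\|=\|v\|=1$. The maximum principle for $(S(0)v)^HS(\zeta)v$ gives $S(\zeta)v=S(0)v$ and $S(\zeta)^HS(0)v=v$ for $|\zeta|\leq1$. Thus $S=\diag(I,\widetilde S)$ with $\|\widetilde S(0)\|<1$ in suitable orthonormal bases of the input and output spaces. Passing from $G$ to its lower diagonal block, and from $\widetilde G$ to $\diag(I,\widetilde G)$, shows that this static lossless part affects neither notion in Definition~\ref{def:dist}. The following assumption is therefore no restriction.

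\begin{assumption}\label{ass}
The system \eqref{discr} is regular, completely causal and \emph{(d-spH)}, and $\|\Tc(\infty)\|=\|S(0)\|<1$.
\end{assumption}

\subsection{Properties of the sampling operator}
The hat function in \eqref{time} has the Fourier transform $w(\omega):=4\sin^2(\omega/2)/\omega^2$. Comparing Fourier coefficients gives the aliasing formula
\begin{align}\label{alias}
(\Mc G)(e^{-i\theta})=\sum_{k\in\dZ}w(\omega_k)G(i\omega_k),\qquad \omega_k:=\theta+2\pi k,\qquad\sum_{k\in\dZ}w(\omega_k)=1 .
\end{align}
We use \eqref{alias} to define $\Mc G$ for every bounded continuous function on the imaginary axis. Then $\|\Mc G\|_\infty\leq\|G\|_\infty$ and $\Mc(F(e^{-s})G(s))=F\,\Mc G$.

For a scalar polynomial $b$ without zeros in $|\zeta|\leq1$, let $\Rc_b$ be the finite-dimensional space of all quotients $a/b$, where $a$ is an $m\times m$ matrix of polynomials of degree at most $\deg b$.

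\begin{lemma}\label{lem:poles}
If $G$ is proper and rational and $b(e^{-s})G(s)$ is entire, then $\Mc G\in\Rc_b$. Moreover, there is a linear map $\Jc$ from $\Rc_b$ to the stable proper rational functions of degree at most $m\deg b$ such that $\Mc\Jc F=F$.
\end{lemma}
\begin{proof}
For $\re\lambda<0$, formula \eqref{time} gives
\[
\Mc\frac1{s-\lambda}=\text{const}+\Big(\frac{2\sinh(\lambda/2)}{\lambda}\Big)^2\frac1{1-e^{\lambda}\zeta},
\]
and $\sinh(\lambda/2)\neq0$. Differentiation with respect to $\lambda$ shows that $\Mc(s-\lambda)^{-j}$ is bounded at $\zeta=\infty$ and has a single pole, of exact order $j$, at $e^{-\lambda}$. Both assertions follow by partial fractions. For the second one we fix one such $\lambda$ for each zero of $b$.
\end{proof}

\subsection{Lossless frequencies}
\begin{definition}\label{def:pairs}
A \emph{lossless pair} $(\theta,v)$ consists of a \emph{lossless frequency} $\theta\in(0,2\pi)$ and a unit vector $v\in\ker\Delta(\theta)$. The system is \emph{compatible} if there is a unitary matrix $U$ with $S_\theta v=Uv$ for all lossless pairs.
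\end{definition}
Note that $\theta=0$, i.e.\ $z=1$, is excluded. A system is compatible if and only if $(S_{\theta_0}v_0)^HS_{\theta_1}v_1=v_0^Hv_1$ for any two lossless pairs.

Consider a compatible system satisfying Assumption~\ref{ass}. The rational function $\det(U-S(\zeta))$ is nonzero at $\zeta=0$, so there are only finitely many lossless frequencies. At each of them the trace of $\Delta^{-1}$ has a pole of even order. If there is at least one, we denote the largest of these orders by $2q$ and call $q$ the \emph{contact order}. Thus $2q$ is the highest order to which the smallest eigenvalue of $\Delta$ vanishes in $(0,2\pi)$.

We will repeatedly use that a smooth periodic matrix function $\Phi\geq0$ satisfies
\begin{align}\label{double}
\Phi(\theta')\leq\Phi(\theta')+\Phi(2\theta-\theta')\leq2\Phi(\theta)+\|\Phi''\|_\infty(\theta-\theta')^2I .
\end{align}

\section{Characterization of sampled port-Hamiltonian systems}\label{sec:exact}
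In this section we answer the first question of the introduction.

\begin{theorem}\label{thm:exact}
A system satisfying Assumption~\ref{ass} is an exact sample if and only if
\begin{itemize}
\item[\rm(S1)] $\Tc$ has no pole at $z=0$, and
\item[\rm(S2)] there is $c>0$ with $I-\Tc(z)^H\Tc(z)\geq c\,|z-1|^2I$ for all $|z|=1$.
\end{itemize}
Whenever {\rm(S1)} holds and $0<\eps<1$, the function $(1-\eps)\Tc$ is the exact sample of a pH system of order at most $C/\eps$.
\end{theorem}

Condition (S1) says that $S\in\Rc_b$ for some $b$. The delay system $S(e^{-s})$ has the sample $S$, but it is infinite-dimensional. The next lemma truncates it without creating new poles.

\begin{lemma}\label{lem:trunc}
Let $F\in\Rc_b$ with $\|F\|_\infty\leq1$ and $r=\deg F$. For every integer $K\geq1$ there is $G_K\in\Bc_{(2K+1)r}$ such that
\[
\Mc G_K\in\Rc_b,\qquad(\Mc G_K)(1)=F(1),\qquad\|\Mc G_K-F\|_\infty\leq C/K,
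\]
where $C$ depends only on $F$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:trunc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $S=\Mc G$ with $G\in\Bc_n$. Then (S1) follows from Lemma~\ref{lem:poles}. With $G_k:=G(i\omega_k)$, formula \eqref{alias} gives
\[
\Delta(\theta)=\sum_kw(\omega_k)\big[I-G_k^HG_k+(G_k-S_\theta)^H(G_k-S_\theta)\big].
\]
Since $w(\omega_k)=|1-e^{i\theta}|^2/\omega_k^2$, we get for $|\theta|\leq\pi$ and some $c_n>0$ that
\[
\Delta(\theta)\geq c_n|1-e^{i\theta}|^2\,N(\theta),\qquad N(\theta):=I-G_0^HG_0+\sum_{k=1}^n(G_k-G_0)^H(G_k-G_0).
\]
If $N(\theta)v=0$, then $Gv$ takes the same value, of norm $\|v\|$, at $n+1$ points. So $Gv$ is constant and $\|S(0)v\|=\|v\|$, which forces $v=0$. By compactness $N$ is uniformly positive definite, and (S2) follows.

Conversely, let (S1) and (S2) hold, and choose $b$ with $S\in\Rc_b$. Consider the convex set
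\[
\Kc:=\{F\in\Rc_b~:~\|F\|_\infty\leq1,\ F(1)=S(1)\}.
\]
The exact samples in $\Kc$ form a convex subset, which is dense by Lemma~\ref{lem:trunc}. It therefore contains the relative interior of $\Kc$ \cite[Theorem 6.3]{Roc}. By \cite[Theorem 6.4]{Roc} it remains to show, for each $F\in\Kc$, that $F_\eta:=S+\eta(S-F)\in\Kc$ for some $\eta>0$. With $\Delta_F:=I-F^HF$, we have on the unit circle
\begin{align}\label{extrap}
I-F_\eta^HF_\eta=(1+\eta)\Delta-\eta\Delta_F-\eta(1+\eta)(S-F)^H(S-F).
\end{align}
Let $|\theta|\leq\pi$, and let the constants depend on $F$. From $F(1)=S(1)$ we get $(S-F)^H(S-F)\leq C\theta^2I$. Two applications of \eqref{double} give
\[
\Delta_F(\theta)\leq2\Delta(0)+C\theta^2I\leq4\Delta(\theta)+C\theta^2I .
\]
By (S2) we have $\theta^2I\leq C\Delta(\theta)$. Hence \eqref{extrap} is positive semidefinite for small $\eta$.

For the last assertion, apply Lemma~\ref{lem:trunc} to $F=S$ and put $G:=(1-\eps)\big(G_K-\Jc(\Mc G_K-S)\big)$. Then $\Mc G=(1-\eps)S$. Since $\Rc_b$ is finite-dimensional, $\|G\|_\infty\leq(1-\eps)(1+C/K)$. This is at most one for $K=\lceil C/\eps\rceil$.
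\end{proof}

\begin{remark}
Sampling does not commute with the external Cayley transform of \cite[Section 5]{CGHM}. In impedance variables, \eqref{hold} maps the lossless function $1/s$ to the lossless function $\frac{z+1}{2(z-1)}$. In scattering variables, no nonconstant lossless function is an exact sample. The two settings therefore lead to different problems, and we treat only the scattering setting, in which (d-spH) is defined.
\end{remark}

\section{Distance to the samples of systems of order $n$}\label{sec:rate}
We now turn to the number of states.

\begin{theorem}\label{thm:rate}
Consider a system satisfying Assumption~\ref{ass}, and let $n\geq2$.
\begin{itemize}
\item[\rm(a)] We always have $d_n\leq C/n$. If the system is not compatible, then $d_n\geq c/n$.
\item[\rm(b)] Let the system be compatible, with at least one lossless frequency and with contact order $q$. Put
\[
\rho:=3\quad\text{if }q=1,\qquad\rho:=\frac q{q-1}\quad\text{if }q\geq2 .
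\]
Then $d_n\geq c\,n^{-\rho}$. If in addition $\|\Tc(1)\|<1$, then $d_n\leq C\,n^{-\rho}(\log n)^C$.
\item[\rm(c)] If there is no lossless frequency and $\|\Tc(1)\|<1$, then $d_n=O(n^{-a})$ for every $a>0$.
\end{itemize}
\end{theorem}

By (a), the order $C/\eps$ in Theorem~\ref{thm:exact} is optimal, up to the constant, for every incompatible system that satisfies (S1).

The mechanism is visible in \eqref{alias}. An average of contractions can only be nearly lossless if the averaged responses nearly agree. So $G$ has to repeat the lossless responses of $S$ in period after period. A function of degree $n$ can oscillate in only $O(n)$ periods, and the remaining periods carry a weight of order at least $1/n$. In a compatible system the constant $U$ can take over in these periods. How well it does so depends on $q$.

\subsection{Lower bounds}
In this subsection let $G\in\Bc_n$ with $n\geq1$, and put $\eps:=\|\Mc G-S\|_\infty$. For a unit vector $v$, expanding the square and using \eqref{alias} gives
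\begin{align}\label{var}
\sum_kw(\theta+2\pi k)\,\|G(i\theta+2\pi ik)v-S_\theta v\|^2\leq v^H\Delta(\theta)v+2\eps .
\end{align}
Let $(\theta_0,v_0)$ be a lossless pair, $u_0:=S_{\theta_0}v_0$, and $\varphi(s):=1-u_0^HG(s)v_0$. Then
\begin{align}\label{phi}
\sum_kw(\theta_0+2\pi k)\re\varphi(i\theta_0+2\pi ik)\leq\eps,\qquad|\varphi|^2\leq\|G^Hu_0-v_0\|^2\leq2\re\varphi ,
\end{align}
where the inequalities on the right hold for $\re s\geq0$. The first lemma counts level crossings of a rational function, an idea that is also used in \cite{WT}.

\begin{lemma}\label{lem:two}
Let $\theta_1\in(0,2\pi)$, let $v_1$ be a unit vector, and put $a:=u_0^HS_{\theta_1}v_1-v_0^Hv_1$ and $\mu:=\min_{j=0,1}\sin(\theta_j/2)$. Then
\[
\mu^2|a|^2\leq8\pi^2n\,\big(v_1^H\Delta(\theta_1)v_1+4\eps\big).
\]
\end{lemma}
\begin{proof}
Assume that $a\neq0$ and put $f(\omega):=u_0^HG(i\omega)v_1-v_0^Hv_1$. Call an integer $k$ with $-2n\leq k<2n$ good if
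\[
|f(\theta_0+2\pi k)|<|a|/2\quad\text{and}\quad|f(\theta_1+2\pi k)-a|<|a|/2 .
\]
For good $k$, the function $\re(f/a)-\frac12$ changes sign in $(2\pi k,2\pi k+2\pi)$. It is real and rational of degree at most $2n$, so at most $2n$ of the $4n$ integers are good. For all of them we have $w(\theta_j+2\pi k)\geq\mu^2/(2\pi n)^2$. Since $|f|\leq\|G^Hu_0-v_0\|$, adding the estimates \eqref{var} and \eqref{phi} gives
\[
2n\cdot\frac{\mu^2}{(2\pi n)^2}\cdot\frac{|a|^2}4\leq v_1^H\Delta(\theta_1)v_1+4\eps.\qedhere
\]
\end{proof}

The second obstruction is that a function with positive real part cannot decay faster than $1/s$. We transfer this to the imaginary axis by a harmonic majorant, as in the standard proof of Kolmogorov's weak type inequality \cite{Koo}.

\begin{lemma}\label{lem:three}
If Assumption~\ref{ass} holds and there is a lossless pair, then $d_n\geq c\,n^{-3}$.
\end{lemma}
\begin{proof}
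We may assume that $\eps\leq\frac12(1-\|S(0)\|)$. Since $w(\omega)\leq5/(1+\omega^2)$, the Poisson formula and \eqref{alias} give
\[
\re\varphi(1)\geq\frac1{5\pi}\int_\dR w(\omega)\re\varphi(i\omega)\,d\omega=\frac25\re(\Mc\varphi)(0)\geq\frac{1-\|S(0)\|}5=:c_0 .
\]
Put $L:=32n$ and $\tau:=c_0/(8L)$. Harnack's inequality yields $\re\varphi(L)\geq c_0/L$. The function $2\re\frac{\tau}{\tau+\varphi}$ is bounded, nonnegative and harmonic in the right half-plane. It is at least $1$ where $|\varphi|\leq\tau$, and at most $\frac14$ at $s=L$. Hence the set $\{\omega:|\varphi(i\omega)|\leq\tau\}$ has measure at most $\frac14$ with respect to $L\,d\omega/(\pi(L^2+\omega^2))$, whereas $[-L,L]$ has measure $\frac12$.

It follows that $\{\omega\in[-L,L]:|\varphi(i\omega)|>\tau\}$ has length at least $\pi L/4$. This set is a union of at most $2n+1$ intervals, because $|\varphi(i\omega)|^2$ is rational of degree at most $2n$. It therefore contains at least $L/8-(2n+1)\geq n$ points of $\theta_0+2\pi\dZ$. By \eqref{phi},
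\[
\eps\geq n\cdot\frac{4\sin^2(\theta_0/2)}{L^2}\cdot\frac{\tau^2}2\geq c\,n^{-3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rate}]
An incompatible system has two lossless pairs with $a\neq0$, so Lemma~\ref{lem:two} gives $d_n\geq c/n$. For $q=1$ we use Lemma~\ref{lem:three}.

Let $q\geq2$, let $\theta_0$ be a frequency at which the contact order is attained, and let $\theta_1=\theta_0+t$ with small $t>0$. There is a unit vector $v_1$ with $v_1^H\Delta(\theta_1)v_1\leq Ct^{2q}$. By \eqref{double} we have $v_1^H\Delta(\theta_0)v_1\leq Ct^2$, so $\|v_1-v_0\|\leq Ct$ for a unit vector $v_0\in\ker\Delta(\theta_0)$. Since $u_0^HS_{\theta_0}=v_0^H$,
\[
a=u_0^H(S_{\theta_1}-S_{\theta_0})v_1=u_0^H(S_{\theta_1}-S_{\theta_0})v_0+O(t^2).
\]
The function $1-u_0^HS(\zeta)v_0$ vanishes at $e^{-i\theta_0}$. Its real part is nonnegative in the disk and at least $1-\|S(0)\|$ at the origin. By Harnack's inequality, its derivative at $e^{-i\theta_0}$ has modulus at least $\frac12(1-\|S(0)\|)$. Thus $|a|\geq ct$, and Lemma~\ref{lem:two} yields $c_1t^2/n\leq t^{2q}+d_n$ with a fixed $c_1>0$. The choice $t^{2q-2}=c_1/(2n)$ gives $d_n\geq c\,n^{-q/(q-1)}$ for large $n$. Since $d_n$ is nonincreasing, this extends to all $n$.
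\end{proof}

\subsection{Upper bounds}
We need three classical tools.

\begin{itemize}
\item[(T1)] The diagonal Pad\'e approximant $r_k(s)=P_k(-s)/P_k(s)$ of $e^{-s}$, with $P_k(0)=1$, has degree $k$. It is contractive for $\re s>0$ and unimodular on the imaginary axis \cite[Sections IV.3, IV.4]{HW}. One has $|P_k(i\omega)|\geq1$, see \cite[10.1.27]{AS}, and
\[
P_k(s)e^{-s}-P_k(-s)=\frac{(-1)^{k+1}s^{2k+1}}{(2k)!}\int_0^1t^k(1-t)^ke^{-ts}\,dt .
\]
Hence $|r_k(i\omega)-e^{-i\omega}|\leq k(e/4)^{2k}\leq C2^{-k}$ for $|\omega|\leq k$.

\item[(T2)] Let a function be bounded and analytic for $\re s>0$, with boundary values in the Schwartz class. In the variable $(1-s)/(1+s)$ its boundary values are smooth. Its Taylor polynomials in this variable are therefore stable rational functions of degree $O(K)$ with uniform error $O(K^{-a})$, for every $a$.

\item[(T3)] Let $\psi$ be the Laplace transform of the function $(c_0+c_1t)e^{-1/t-1/(1-t)}$ on $(0,1)$, where $c_0,c_1\in\dR$ are chosen so that its integral is $1$ and its first moment is $0$. Then $\Mc\psi=1$ by \eqref{time}. The extension of this function by zero is of Gevrey class two, so $|\psi(i\omega)|\leq Ce^{-c\sqrt{|\omega|}}$.
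\end{itemize}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:rate} (a) and (c)]
The function $G:=S\circ r_k$ lies in $\Bc_{k\deg S}$. By \eqref{alias} and (T1), the error $\Ec:=\Mc G-S$ satisfies $\|\Ec\|_\infty\leq C2^{-k}+C/k$. This proves (a).

In case (c) we have $\|S\|_\infty<1$. Fix $k$ such that $\|\psi\|_\infty\|\Ec\|_\infty<1-\|S\|_\infty$. Then $G(s)-\psi(s)\Ec(e^{-s})$ has norm less than one and has the sample $S$. Now apply (T2) to $\psi(s)\Ec(e^{-s})$.
\end{proof}

In case (b) there is no uniform margin in which a correction could be absorbed. We therefore first construct a function whose error is small \emph{relative to the dissipation}, at each frequency and in each direction. Put $\jb{\omega}:=1+|\omega|$ and, for a unit vector $v$,
\[
\delta(\theta,v):=v^H\Delta(\theta)v,\qquad V:=G(i\omega)-S_\omega,\qquad\sigma_G(\omega,v):=\|Vv\|^2+\big|\re\,(S_\omega v)^HVv\big| .
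\]

\begin{proposition}\label{prop:rel}
Let the assumptions of Theorem~\ref{thm:rate} {\rm(b)} hold, with $\|\Tc(1)\|<1$. For all large integers $K$ there is $G\in\Bc_{CK}$ such that, with $\eps_K:=K^{-\rho}(\log K)^C$,
\begin{align}\label{rel}
\sum_{k\in\dZ}\jb{\omega_k}^{-2}\sigma_G(\omega_k,v)\leq(\log K)^{-7}\delta(\theta,v)+\eps_K
\end{align}
for all $\theta\in\dR$ and all unit vectors $v$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rel}.
\end{proof}

The sampling error of this function can then be removed at low frequencies.

\begin{proposition}\label{prop:corr}
Under the same assumptions, for all large $K$ there is $\widetilde G\in\Bc_n$ with $n\leq CK(\log K)^3$ and $\|\Mc\widetilde G-S\|_\infty\leq C(\log K)^6\eps_K$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:corr}.
\end{proof}

The choice $K=\lfloor cn/(\log n)^3\rfloor$ gives the upper bound in (b) and completes the proof of Theorem~\ref{thm:rate}.

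\section{From Tustin models back to continuous time}\label{sec:tustin}
Consider a continuous-time pH system in impedance form,
\begin{align}\label{ph}
\dot x=(J-R)x+Bu,\quad y=B^Hx,\qquad J=-J^H,\quad R=R^H\geq0,
\end{align}
where $B$ has full column rank, and let $Z$ be its transfer function. In \cite[Section 6]{CGHM}, Tustin discretization followed by the external Cayley transform turns \eqref{ph} into a (d-spH) system. Its transfer function is
\begin{align}\label{tustin}
\Tc(z)=(I+Z(s))^{-1}(I-Z(s)),\qquad s=\frac2h\,\frac{z-1}{z+1}.
\end{align}

\begin{corollary}\label{cor:tustin}
For every fixed $h>0$, the Tustin model \eqref{tustin} is not an exact sample, and $d_n\geq c\,n^{-3}$. If $R=0$, then $c/n\leq d_n\leq C/n$. If $m=1$, $J-R$ has no imaginary eigenvalues and $\re Z(i\omega)>0$ for all $\omega\in\dR$, then both bounds of Theorem~\ref{thm:rate} {\rm(b)} hold with
\[
q=1+\min\{j\geq0~:~RJ^jB\neq0\}.
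\]
\end{corollary}
\begin{proof}
With $N(s):=(sI-J+R)^{-1}B$ we have $\re Z(s)=N(s)^H((\re s)I+R)N(s)$. Hence $\re Z(2/h)>0$, which gives $\|\Tc(\infty)\|<1$. Since $\Tc(-1)=I$, the frequency $\pi$ is lossless, and Lemma~\ref{lem:three} applies. If $R=0$, then every frequency is lossless, so the system is not compatible.

In the last case $\pi$ is the only lossless frequency, the system is compatible with $U=1$, and $|\Tc(1)|<1$. The Neumann series shows that $\re Z(i\omega)=\|R^{1/2}N(i\omega)\|^2$ has exact order $\omega^{-2q}$ at infinity. Since $\Delta=4\re Z/|1+Z|^2$ at $\omega=\frac2h\tan(\theta/2)$, the contact order is $q$.
\end{proof}

The number $q-1$ counts the steps that energy needs to travel from the port to the damping. It resembles the hypocoercivity index of \cite{AAM}.

\begin{example}
Let $J\in\dR^{q\times q}$ be skew-symmetric and tridiagonal with nonzero subdiagonal entries, and let $B=e_1$ and $R=e_qe_q^\top$. This is a ladder of $q$ reactive elements that ends in a resistor. An eigenvector of $J-R$ for an imaginary eigenvalue would have last entry zero, and would then vanish. Furthermore, $e_q^\top N(s)$ is a nonzero constant divided by $\det(sI-J+R)$, so $\re Z(i\omega)>0$. Corollary~\ref{cor:tustin} thus applies with contact order $q$. Ladders with $1,2,3,4,\ldots$ elements give the exponents $3,2,\frac32,\frac43,\ldots$, and without the resistor the exponent is $1$.
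\end{example}

\section{Conclusion}
We have characterized the discrete-time scattering pH systems that are samples of finite-dimensional continuous-time ones. They are dense among all (d-spH) systems, but they include neither the lossless systems with memory nor the Tustin models \eqref{tustin}. The decay exponent of the distance to the samples of order $n$ was determined for all incompatible systems and for all systems that are strictly contractive at $z=1$.

Two points remain open. We do not know whether the logarithmic factor in Theorem~\ref{thm:rate} (b) is needed. For compatible systems with $\|\Tc(1)\|=1$ that are not exact samples, we have not determined the exponent.

\section*{Glossary}
\begin{center}
\begin{tabular}{||l|l|l||}
\hline
Symbol & Meaning & Reference\\
\hline\hline
d-spH & discrete-time scattering pH & Section~\ref{sec:prelim}\\ \hline
$\Bc_n$ & transfer functions of pH systems \eqref{cont} of order at most $n$ & Section~\ref{sec:prelim}\\ \hline
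$\Mc$ & sampling operator & eqs.\ \eqref{time}, \eqref{alias}\\ \hline
$d_n$ & distance to the samples of order $n$ & Definition~\ref{def:dist}\\ \hline
$q$ & contact order & after Definition~\ref{def:pairs}\\ \hline
S1, S2 & conditions for an exact sample & Theorem~\ref{thm:exact}\\ \hline
\end{tabular}
\end{center}

\appendix
\section{Proofs from Section~\ref{sec:exact}}
\subsection{Proof of Lemma~\ref{lem:trunc}}\label{app:trunc}
We combine a unitary dilation with Potapov's extraction of elementary factors \cite{Pot}. The case $r=0$ is trivial.

Take a minimal realization of $F(1/z)$ with state matrix $A$ and contractive system matrix $M$. Since $F\in\Rc_b$, the eigenvalues of $A$ lie in $0<|z|<1$. By minimality, $b(\zeta)(I-\zeta A)^{-1}$ is a polynomial. The unitary matrix
\[
\begin{bmatrix}M&(I-MM^H)^{1/2}\\(I-M^HM)^{1/2}&-M^H\end{bmatrix}
\]
defines a system with the same state matrix and more ports. Its transfer function $\widehat F(\zeta)$ is square, contractive in the disk and unitary on the circle, and has $F$ as its leading block. A Schur complement computation shows that $\det\widehat F(\zeta)$ is a unimodular multiple of $\det(\zeta I-A^H)/\det(I-\zeta A)$.

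Write the eigenvalues of $A^H$ as $e^{-\mu_j}$, $j=1,\ldots,r$, with $\re\mu_j>0$ and $|\im\mu_j|\leq\pi$. For $\Theta(s):=\widehat F(e^{-s})$, Euler's product formula gives
\[
|\det\Theta(s)|=\prod_{j=1}^r\Big|\frac{\sinh((s-\mu_j)/2)}{\sinh((s+\bar\mu_j)/2)}\Big|=\prod_{j=1}^r\prod_{k\in\dZ}\Big|\frac{s-\mu_j-2\pi ik}{s+\bar\mu_j-2\pi ik}\Big| .
\]
If $\det\Theta(\mu)=0$, choose an orthogonal projection $\Pi$ of rank one with $\Pi\Theta(\mu)=0$. Then $(I-\Pi+\frac{s+\bar\mu}{s-\mu}\Pi)\Theta(s)$ is bounded and analytic for $\re s\geq0$ and unitary on the imaginary axis, and hence contractive. Repeating this for the zeros $\mu_j+2\pi ik$ with $|k|\leq K$, we obtain a factorization $\Theta=\Theta_K\Xi$. Both factors are contractive for $\re s\geq0$ and unitary on the axis, and $\Theta_K$ is rational of degree at most $(2K+1)r$. After moving a constant unitary factor we have $\Xi(0)=I$.

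By reflection, $\Xi(s)^{-1}=\Xi(-\bar s)^H$ is analytic and contractive for $\re s\leq0$. Since $\Theta_K=\Theta\Xi^{-1}$, the function $b(e^{-s})\Theta_K(s)$ is entire. Let $G_K$ be the leading $m\times m$ block of $\Theta_K$. Then $G_K\in\Bc_{(2K+1)r}$, and $\Mc G_K\in\Rc_b$ by Lemma~\ref{lem:poles}. Also $(\Mc G_K)(1)=G_K(0)=F(1)$.

For $\re s\geq0$, $|s|\leq K$ and $|k|>K$ we have $|s-\mu_j-2\pi ik|\geq2|k|$. Therefore
\[
\|\Xi(s)^{-1}\|^2\leq|\det\Xi(s)|^{-2}=\prod_j\prod_{|k|>K}\Big(1+\frac{4\re s\,\re\mu_j}{|s-\mu_j-2\pi ik|^2}\Big)\leq\exp\Big(2\sum_j\re\mu_j\Big).
\]
So $\Xi^{-1}$ is analytic in the disk $|s|\leq K$, with a bound independent of $K$. In this disk, Cauchy's estimates and the Schwarz lemma give $\Xi(s)^{-1}=I+sL+O(|s|^2/K^2)$ with $\|L\|\leq C/K$. Uniformly for $|\theta|\leq\pi$,
\[
\sum_{|\omega_k|\leq K}w(\omega_k)\omega_k=O(1),\qquad\sum_{|\omega_k|\leq K}w(\omega_k)\omega_k^2=O(K),\qquad\sum_{|\omega_k|>K}w(\omega_k)=O(1/K),
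\]
where the first estimate follows by pairing $k$ with $-k$. Hence $\Mc\Theta_K=\widehat F\,\Mc(\Xi^{-1})=\widehat F+O(1/K)$. \qed

\section{Proofs from Section~\ref{sec:rate}}
Multiplying $S$ and $G$ by $U^H$ from the left changes none of the quantities involved, so we assume that $U=I$. Let $\theta_1,\ldots,\theta_\ell\in(0,2\pi)$ be the lossless frequencies, let $\Gamma:=\bigcup_j(\theta_j+2\pi\dZ)$, and let $t$ be the distance from $\theta$ to $\Gamma$. For a unit vector $v$ we abbreviate
\[
\delta:=\delta(\theta,v),\qquad P:=I-S_\theta,\qquad p:=t+\|Pv\| .
\]
These quantities are the same at all frequencies $\omega_k=\theta+2\pi k$.

Since $\|S(1)\|<1$, the definition of $q$ gives $t^{2q}\leq C\delta$. Let $\gamma\in\Gamma$ be closest to $\theta$. By \eqref{double}, the distance from $v$ to $\ker\Delta(\gamma)$ is at most $C(\sqrt\delta+t)$. By compatibility, $I-S_\gamma$ vanishes on this kernel. Hence $\|Pv\|\leq C(\sqrt\delta+t)$, and
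\begin{align}\label{loj}
t^{2q}\leq p^{2q}\leq C\delta .
\end{align}

\subsection{Proof of Proposition~\ref{prop:rel}}\label{app:rel}
Put
\[
\Omega:=2\pi K,\qquad\nu:=(\log K)^{-a},\qquad\kappa:=\nu K^{(\rho-3)/2},
\]
where $a>0$ will be fixed at the end. Since $1<\rho\leq3$, we have $\kappa\leq1$, and $\kappa K$ grows at least like a positive power of $K$. We write $x\lesssim y$ if $x\leq C(\log K)^Cy$ for all large $K$, with $C$ independent of $a$. By continuity it suffices to prove \eqref{rel} for $\theta\notin\Gamma$.

\medskip\noindent\emph{Step 1: Construction.}
By the maximum principle, $\|S(\zeta)\|<1$ in the open disk. The rational function $Y:=2(I-S)^{-1}-I$ is therefore analytic there, with $\re Y\geq0$. On the circle it can have poles only at the points $e^{-i\theta_j}$. Separating the point masses in its Herglotz representation gives
\[
Y(e^{-s})=Y_0(e^{-s})+\sum_{j=1}^\ell M_j\coth\frac{s-i\theta_j}2 ,
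\]
where $M_j\geq0$ and $Y_0$ is rational, with no poles and with $\re Y_0\geq0$ in the closed disk. With $\Gamma_K:=\Gamma\cap(-\Omega,\Omega)$, define
\begin{align*}
g(s)&:=\sum_{\gamma\in\Gamma_K}\frac1{\jb\gamma}\Big(\frac1{s-i\gamma}+\frac1{s+1-i\gamma}\Big),\qquad y(s):=\frac\kappa{g(s)},\\
Y_K(s)&:=Y_0(r_{7K}(s))+\sum_{j=1}^\ell\sum_{k=-K}^{K-1}\frac{2M_j}{s-i\theta_j-2\pi ik}+y(s)I,\\
Q&:=2(I+Y_K)^{-1},\qquad G:=I-Q .
\end{align*}
The first two terms of $Y_K$ approximate $Y(e^{-s})$ in the band $|\omega|\leq\Omega$. The term $y$ vanishes on $i\Gamma_K$, and it drives $G$ to $I$ outside the band.

The function $Y_K$ has degree $O(K)$, and $\re Y_K\geq0$ for $\re s>0$. Thus $G\in\Bc_{CK}$ and $\|Q\|\leq2$. At $s=i\omega$ with $\omega\in\theta+2\pi\dZ$, put $\delta_G:=1-\|Gv\|^2$. Then $V=P-Q$ and
\begin{align}\label{deltas}
\delta=(Pv)^H\re Y_0(e^{-i\omega})\,Pv,\qquad\delta_G=(Qv)^H\re Y_K(i\omega)\,Qv .
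\end{align}
From $2\re\,(S_\omega v)^HVv=\delta-\delta_G-\|Vv\|^2$ we get
\begin{align}\label{sig}
\sigma_G\leq2\|Vv\|^2+|\delta_G-\delta| .
\end{align}

\medskip\noindent\emph{Step 2: Estimates for $y$.}
The points of $\Gamma$ are uniformly separated from each other and from $\pm\Omega$. Moreover,
\begin{align}\label{split}
\frac1{\jb\gamma\jb{\omega-\gamma}}\leq\frac1{\jb\omega}\Big(\frac1{\jb\gamma}+\frac1{\jb{\omega-\gamma}}\Big),\qquad\re g(i\omega)=\sum_{\gamma\in\Gamma_K}\frac1{\jb\gamma(1+(\omega-\gamma)^2)} .
\end{align}
Let $|\omega|\leq\Omega$. Then \eqref{split} gives $c/\jb\omega\leq\re g(i\omega)\leq C\log K/\jb\omega$. It also shows that all terms of $g(i\omega)$, other than the one with the nearest imaginary pole, have total modulus at most $C\log K/\jb\omega$. If $t\leq c/\log K$ with $c$ small, then that one term dominates and $|g(i\omega)|\geq c/(t\jb\omega)$. For larger $t$ we use $|g|\geq\re g$. In both cases $1/|g(i\omega)|\lesssim\jb\omega t$. Since $\re y=\kappa\re g/|g|^2$, we obtain
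\begin{align}\label{yin}
|y(i\omega)|\lesssim\kappa\jb\omega t,\qquad\re y(i\omega)\lesssim\kappa\jb\omega t^2\qquad\text{for }|\omega|\leq\Omega .
\end{align}
Outside the band, \eqref{split} gives
\begin{align}\label{yout}
\frac1{|y(i\omega)|}\lesssim\frac1{\kappa K},\qquad\re\frac1{y(i\omega)}\lesssim\frac1{\kappa K\jb{|\omega|-\Omega}}\qquad\text{for }|\omega|>\Omega .
\end{align}

\medskip\noindent\emph{Step 3: Frequencies outside the band.}
For $|\omega|>\Omega$, the matrix $Y_K-yI$ has norm $O(\log K)$ and a bounded Hermitian part. By \eqref{yout} we have $\|Q\|\leq4/|y|$ for large $K$. Hence $\|Vv\|\leq p+4/|y|$. From \eqref{deltas} we get $\delta\leq Cp^2$ and $\delta_G\leq C(|y|^{-2}+\re(1/y))$. Using \eqref{sig}, \eqref{yout} and $\kappa\leq1$, we conclude that
\begin{align}\label{out}
\sum_{|\omega_k|>\Omega}\jb{\omega_k}^{-2}\sigma_G(\omega_k,v)\lesssim\frac{p^2}K+\frac1{\kappa^2K^3}.
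\end{align}

\medskip\noindent\emph{Step 4: Frequencies inside the band.}
For $|\omega|\leq\Omega$ put $H:=Y_K(i\omega)-Y(e^{-i\omega})$. Recall that $\coth(s/2)=\sum_k2/(s-2\pi ik)$, summed symmetrically. The terms of this series that are omitted in $Y_K(i\omega)$ are purely imaginary. Pairing the indices $k$ and $-k-1$ bounds their sum by
\[
C\jb\omega\sum_{k\geq K}\frac1{k(k-K+1)}\lesssim\frac{\jb\omega}K .
\]
Together with (T1) and \eqref{yin}, this gives
\begin{align}\label{H}
\|H\|\lesssim\jb\omega\Big(\frac1K+\kappa t\Big),\qquad\|\re H\|\lesssim\kappa\jb\omega t^2+2^{-K}.
\end{align}
The resolvent identity reads $V=\frac12QHP$. Since also $\|V\|\leq2$, it follows that
\[
\|Vv\|\lesssim f(\omega):=\frac{\jb\omega p}K+\min\{1,\kappa\jb\omega p^2\}.
\]
Inserting $Qv=Pv-Vv$ and $\re Y_K(i\omega)=\re Y_0(e^{-i\omega})+\re H$ into \eqref{deltas}, we get
\[
|\delta_G-\delta|\leq C\sqrt\delta\,\|Vv\|+C\|Vv\|^2+2\|\re H\|\,(p^2+\|Vv\|^2).
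\]
If $\kappa\jb\omega p^2\leq1$, then $\|\re H\|\lesssim1$, and \eqref{sig} and \eqref{H} yield
\[
\sigma_G(\omega,v)\lesssim\sqrt\delta\,f(\omega)+f(\omega)^2+\kappa\jb\omega p^4+2^{-K}.
\]
Otherwise $f(\omega)\geq1$, and the same estimate holds because $\sigma_G\leq6$.

For $x\geq0$ we have $\min\{1,x\}^2\leq\min\{x,x^2\}$, and therefore
\[
\sum_{|\omega_k|\leq\Omega}\jb{\omega_k}^{-2}f(\omega_k)^2\lesssim T:=\frac{p^2}K+\min\{\kappa p^2,K\kappa^2p^4\}.
\]
Furthermore $\kappa p^4\leq CT$, because $p$ is bounded and $\kappa K\geq1$. With the Cauchy--Schwarz inequality and \eqref{out}, we arrive at
\begin{align}\label{total}
\sum_{k\in\dZ}\jb{\omega_k}^{-2}\sigma_G(\omega_k,v)\lesssim\sqrt{\delta T}+T+\frac1{\kappa^2K^3}.
\end{align}

\medskip\noindent\emph{Step 5: Choice of $a$.}
We claim that $T\leq C(\nu\delta+\nu^{-1}K^{-\rho})$. For $q=1$ we have $\kappa=\nu$ and $T\leq(K^{-1}+\nu)p^2$, so the claim follows from \eqref{loj}. For $q\geq2$ put $\tau:=K^{-1/(2q-2)}$, so that $\tau^{2q}=K^{-\rho}$. Then Young's inequality gives
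\[
\frac{p^2}K=p^2\tau^{2q-2}\leq\nu p^{2q}+\nu^{-1}\tau^{2q},\qquad K\kappa^2p^4=\nu^2p^4\tau^{2q-4}\leq\nu^2(p^{2q}+\tau^{2q}),
\]
and \eqref{loj} proves the claim again.

Now $\sqrt{\delta T}\leq\sqrt\nu\,\delta+T/\sqrt\nu$ and $\kappa^{-2}K^{-3}=\nu^{-2}K^{-\rho}$. Hence the left-hand side of \eqref{total} is $\lesssim\sqrt\nu\,\delta+\nu^{-2}K^{-\rho}$. The implied power of $\log K$ does not depend on $a$, so a sufficiently large $a$ gives \eqref{rel}. \qed

\subsection{Proof of Proposition~\ref{prop:corr}}\label{app:corr}
Let $G$ be as in Proposition~\ref{prop:rel}, and denote the right-hand side of \eqref{rel} by $\beta=\beta(\theta,v)$. Note that $\eps_K\geq K^{-3}$. All terms $o(1)$ refer to $K\to\infty$ and are uniform in $\omega$ and $v$.

\medskip\noindent\emph{Step 1: Smoothing.}
The value $G(i\omega+K^{-6})$ is a Poisson average of the values $G(i\omega+ix)$, in which the set $|x|>K^{-3}$ has mass at most $K^{-3}$. For contractive arguments, the expression $\sigma_G$ is bounded, convex in $G(i\omega)$, and Lipschitz continuous in $S_\omega$. Also $\delta$ is Lipschitz continuous in $\theta$, and $\jb{\omega+x}\leq2\jb\omega$ for $|x|\leq1$. By Jensen's inequality, $G(s+K^{-6})$ therefore satisfies \eqref{rel} with the right-hand side $C\beta$. We denote this function again by $G$. By Cauchy's estimate, it satisfies $\|G'\|_\infty\leq K^6$.

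The error $\Ec:=\Mc G-S$ is rational of degree $O(K)$ and has no poles in the closed disk. Since $w(\omega)+|w'(\omega)|\leq C\jb\omega^{-2}$, formula \eqref{alias} gives
\begin{align}\label{err}
\|\Ec(e^{-i\theta})v\|^2+\big|\re\,(S_\theta v)^H\Ec(e^{-i\theta})v\big|\leq C\beta,\qquad\|\Ec'\|_\infty\leq CK^6 .
\end{align}
In particular $\|\Ec(0)\|\leq\|\Ec\|_\infty=o(1)$.

\medskip\noindent\emph{Step 2: An exact causal correction.}
Define
\[
\chi(\zeta):=\prod_{j=1}^\ell(1-e^{i\theta_j}\zeta)^{2q},\qquad\Ec_1(\zeta):=\frac{\Ec(\zeta)-\chi(\zeta)\Ec(0)}\zeta,\qquad\psi_1(s):=e^{-s}\,\frac{\psi(s)+\psi(-s)}2 .
\]
Then $\Ec_1$ has no poles in the closed disk, and $\psi_1$ is the Laplace transform of a smooth function supported in $[0,2]$. Hence
\begin{align}\label{Psi}
\Psi(s):=\psi_1(s)\Ec_1(e^{-s})+\psi(s)\chi(e^{-s})\Ec(0)
\end{align}
is bounded and analytic in the right half-plane. On the imaginary axis,
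\begin{align}\label{Psiaxis}
\Psi(i\omega)=\big(\re\psi(i\omega)\big)\,\Ec(e^{-i\omega})+i\big(\im\psi(i\omega)\big)\,\chi(e^{-i\omega})\Ec(0).
\end{align}
Taking real and imaginary parts in $\Mc\psi=1$ shows that $\Mc\Psi=\Ec$. Thus $\Mc(G-\Psi)=S$.

Put $W:=(\log K)^3$. For $|\omega|>W$, (T3) gives $\|\Psi(i\omega)\|\leq CK^{-3}$. For $|\omega|\leq W$ we have $\sigma_G(\omega,v)\leq CW^2\beta$. The first term in \eqref{Psiaxis} is a bounded \emph{real} multiple of $\Ec(e^{-i\omega})$, so \eqref{err} applies to it. The second term has norm $o(1)\delta$, because $|\chi(e^{-i\omega})|\leq Ct^{2q}\leq C\delta$ by \eqref{loj}. Writing $G-\Psi=S_\omega+V-\Psi$ and expanding the square, we obtain
\[
\|(G-\Psi)(i\omega)v\|^2\leq1-\delta+CW^2\beta+o(1)\delta\leq1+CW^2\eps_K
\]
for large $K$, since $W^2(\log K)^{-7}\to0$. Altogether, $\|G-\Psi\|_\infty\leq1+CW^2\eps_K$.

\medskip\noindent\emph{Step 3: Rational approximation.}
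In \eqref{Psi}, replace the argument $e^{-s}$ of $\Ec_1$ and $\chi$ by $r_k(s)$ with $k=\lceil W\rceil$. For $|\omega|\leq W$, this changes $\Psi(i\omega)$ by at most $CK^62^{-W}$, by (T1) and \eqref{err}. For $|\omega|>W$, the change is $O(K^{-3})$ by (T3). Next, use (T2) to replace $\psi$ and $\psi_1$ by stable rational functions of degree $O(K)$ with error $O(K^{-3})$.

The result is a stable rational function $\widetilde\Psi$ of degree $O(KW)$ with $\|\widetilde\Psi-\Psi\|_\infty\leq CK^{-3}$. For a suitable constant $C$, the function
\[
\widetilde G:=\frac{G-\widetilde\Psi}{1+CW^2\eps_K}
\]
is contractive in the right half-plane. It has degree $O(KW)$, and $\|\Mc\widetilde G-S\|_\infty=O(W^2\eps_K)$. \qed

\end{document}
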